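# Monotonicity and Consistency Give Exactly Sixteen Levels of Behaviorally Correct Learning from Informants

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner in inductive inference reads growing amounts of data about a recursively enumerable language and conjectures programs for it. We study computable full-information learners that receive positive and negative examples and whose conjectures must eventually all be correct. Nine monotonicity restrictions are standard in this setting: strong, ordinary and weak monotonicity, each in a classic, a dual and a combined form.

We determine all inclusions between the conjunctions of these nine restrictions and consistency, required on the languages to be learned. There are exactly sixteen levels of learning power. Dual weak monotonicity and consistency cost nothing by themselves. For monotone, dual monotone, combined monotone and strongly monotone learners, however, adding the first lowers the learning power, and adding the second lowers it again. We also show that monotone learners can be forced to abandon a correct hypothesis, whereas dual monotone learners cannot. Finally, we place the four variants of cautiousness in the map of single restrictions.

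## 1 Introduction

*Inductive inference*, founded by Gold [Gol67], asks which classes of formal languages an algorithm can identify from examples. An *informant* for a language lists all natural numbers and labels each as a member or a non-member. After every example, the learner conjectures a program that enumerates a language. Identification is *behaviorally correct* if all but finitely many of these programs enumerate the target [CL82].

*Learning restrictions* describe how a learner may get there. A *monotone* learner never loses an element of the target [Wie91], and a *dual monotone* learner never gains a non-element [LZK96]. The *strong* variants demand this behavior on all numbers. The *weak* variants demand it on all numbers as long as the old hypothesis agrees with the data [Jan91, LZK96]. A *consistent* learner always agrees with the data [Ang80].

Mohrin [Moh22] began to map these restrictions for behaviorally correct learning from informants and found seven levels, arranged as for indexed families [LZ94]. That work left the dual and combined weak variants unplaced. It also asked whether consistency ever costs learning power, and where cautious, decisive and non-U-shaped learning belong.

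The restrictions express different demands on a learner, so it is natural to impose several at once. We determine exactly what this costs.

### 1.1 Contributions

Throughout, learners are computable and have full information, hypotheses are r.e. indices, and restrictions are required on the informants for the languages to be learned. We write $[\delta]$ for the set of classes that are behaviorally correctly learnable under $\delta$. The seven *basic* restrictions are ordered by implication on successful runs:
$$\mathbf{SMon}^{\&}\ \le\ \mathbf{SMon},\,\mathbf{SMon}^d\ \le\ \mathbf{Mon}^{\&}\ \le\ \mathbf{Mon},\,\mathbf{Mon}^d\ \le\ \mathbf T .$$
Here $\mathbf T$ is the empty restriction. For a basic restriction $\beta$, let
$$\beta_0=[\beta],\quad \beta_1=[\beta\,\mathbf{WMon}^d],\quad \beta_2=[\beta\,\mathbf{Cons}\,\mathbf{WMon}^d],\quad \beta_3=[\beta\,\mathbf{Cons}\,\mathbf{WMon}^{\&}].$$

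Our main result, Theorem 4.4, shows that every conjunction of the nine monotonicity restrictions and consistency has the power of some $\beta_j$, and it decides every inclusion between these sets. The resulting sixteen levels are as follows.

| $\beta$ | relations | levels |
|---|---|---|
| $\mathbf T,\ \mathbf{SMon}^d,\ \mathbf{SMon}^{\&}$ | $\beta_3=\beta_2=\beta_1=\beta_0$ | one each |
| $\mathbf{Mon},\ \mathbf{Mon}^{\&},\ \mathbf{SMon}$ | $\beta_3=\beta_2\subsetneq\beta_1\subsetneq\beta_0$ | three each |
| $\mathbf{Mon}^d$ | $\beta_3\subsetneq\beta_2\subsetneq\beta_1\subsetneq\beta_0$ | four |

There is one further inclusion, $\mathbf{SMon}_0\subseteq\mathbf{Mon}^d_3$. All valid inclusions follow from this one, the table and the definitions.

- The nine additional levels are caused by computability. They disappear for learners with an oracle for the halting problem (Remark 4.5).
- Consistency does cost learning power under conjunctions of common restrictions, for example under $\mathbf{Mon}\,\mathbf{WMon}^d$.
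- The entry for $\mathbf T$ refutes Conjecture 7.1 and proves Conjecture 7.2 of [Moh22]. Both answers are reversed for monotone learners and for dual monotone learners.
- Among the basic restrictions, only $\mathbf{Mon}$ can force U-shapes (Corollary 3.6 and Theorem 4.2).

We also show that target-cautious learners can be made cautious (Theorem 5.1). This completes the pairwise map of the fourteen restrictions of [Moh22] together with decisiveness and non-U-shapedness.

### 1.2 Related work

The closest work is [Moh22]. We use its patching technique and its four separations between basic restrictions, which go back to Lange and Zeugmann [LZ94]. The learner in our Theorem 3.2 is essentially the one from [Moh22, Theorem 5.1]. What we add there is that it preserves other restrictions.

Aschenbach, Kötzing and Seidel [AKS18] mapped explanatory learning from informants, where conservativeness alone is not restrictive. For learning r.e. languages from text, monotonicity restrictions are compared in [KS95, JS98, KP16, DK21a], and semantic conservativeness is studied in [KSS17, DK21b]. Kötzing and Palenta [KP16] introduced the weakened variants of cautiousness [OSW82] and proved the analogue of Theorem 5.1 for explanatory learning from text. See [DK20] for behaviorally correct learning from text.

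Our separations are priority arguments [Soa87]. Their basic move is to wait until a learner enumerates an unseen number and then to change the class. This move is familiar from Angluin's work on conservativeness [Ang80] and from the proof that U-shapes are necessary for behaviorally correct learning from text [FJO94, BCM+08]. It does not suffice against informant learners, which can hold back or spoil an earlier hypothesis. We use monotonicity to take these defenses away.

## 2 Preliminaries

Let $\varphi_e$ be the $e$-th partial computable function and $W_e$ its domain. Intervals are intervals of $\mathbb N$. For a set $X$ with a given enumeration, $X^t$ is the finite part enumerated within $t$ steps.

### 2.1 Informants and learners

An *informant* for $L$ is a map $I\colon\mathbb N\to\mathbb N\times\{0,1\}$ whose range is the graph of the characteristic function of $L$. Its prefix of length $n$ is $I[n]$, and such prefixes are called *data sequences*. We write $\sqsubseteq$ and $\sqsubset$ for the prefix and proper prefix relations. The numbers labeled $1$ and $0$ in $\sigma$ form $\mathrm{pos}(\sigma)$ and $\mathrm{neg}(\sigma)$.

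A set $X$ *fits* $\sigma$ if $\mathrm{pos}(\sigma)\subseteq X$ and $\mathrm{neg}(\sigma)\cap X=\emptyset$. To *patch* $X$ with $\sigma$ is to replace it by $(X\cup\mathrm{pos}(\sigma))\setminus\mathrm{neg}(\sigma)$. The *canonical* informant for $X$ labels $0,1,2,\dots$ in this order, and $X[n]$ denotes its prefix of length $n$.

A *learner* $h$ is a partial computable map from data sequences to indices. We write $H_\sigma=W_{h(\sigma)}$, and $H_\sigma=\emptyset$ if $h(\sigma)$ is undefined. When $I$ is fixed, we write $H_n=H_{I[n]}$. For a learner $g$ we use $G_\sigma$ and $G_n$. By the s-m-n theorem, every uniformly r.e. family $(G_\sigma)$ comes from a total learner. A run on an informant for $L$ is *successful* if $H_n=L$ for almost all $n$.

### 2.2 Learning restrictions

The following conditions on a run are required for all $r\le s\le t$.

| restriction | condition | restriction | condition |
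|---|---|---|---|
| $\mathbf{SMon}$ | $H_s\subseteq H_t$ | $\mathbf{SMon}^d$ | $H_t\subseteq H_s$ |
| $\mathbf{Mon}$ | $H_s\cap L\subseteq H_t$ | $\mathbf{Mon}^d$ | $H_t\setminus L\subseteq H_s$ |
| $\mathbf{WMon}$ | $H_s$ fits $I[t]\Rightarrow H_s\subseteq H_t$ | $\mathbf{WMon}^d$ | $H_s$ fits $I[t]\Rightarrow H_t\subseteq H_s$ |
| $\mathbf{Dec}$ | $H_r=H_t\Rightarrow H_s=H_r$ | $\mathbf{NU}$ | $H_r=H_t=L\Rightarrow H_s=L$ |
| $\mathbf{Caut}$ | not $H_t\subsetneq H_s$ | $\mathbf{Caut}_{\mathbf{Tar}}$ | not $L\subsetneq H_s$ |
| $\mathbf{Cons}$ | $H_t$ fits $I[t]$ | | |

The restrictions $\mathbf{Caut}_{\mathbf{Fin}}$ and $\mathbf{Caut}_\infty$ forbid $H_t\subsetneq H_s$ only for finite and only for infinite $H_t$, respectively. Juxtaposition means conjunction, and the superscript $\&$ denotes the conjunction of a classic restriction and its dual. The restriction $\mathbf{WMon}^{\&}$ is also called *semantic conservativeness*.

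A class $\mathcal L$ of r.e. languages is in $[\delta]$ if some learner is defined, successful and satisfies $\delta$ on all informants for members of $\mathcal L$. This is $[\mathbf{InfG}\delta\mathbf{Bc}]$ in the notation of [Moh22]. Patching does not change a consistent hypothesis, so it makes no difference if $\mathbf{Cons}$ is required on all data.

### 2.3 Known results

**Theorem 2.1** ([AKS18]; see [Moh22, Theorem 3.1]). *For a conjunction of the above restrictions other than $\mathbf{Cons}$, it suffices to learn from canonical informants. On arbitrary data, one applies the learner to the longest canonical prefix that the data determine.*

**Theorem 2.2** ([Moh22, Lemmas 5.2, 5.3, 5.5, 5.6], after [LZ94]). *With $n<m$ ranging over $\mathbb N$, the following hold.*

1. *The class of finite sets is in $[\mathbf{SMon}]\setminus[\mathbf{SMon}^d]$.*
2. *The class consisting of $\mathbb N$ and all $[0,n]$ is in $[\mathbf{SMon}^d]\setminus[\mathbf{SMon}]$.*
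3. *The class consisting of $3\mathbb N$, all $\{3i: i\le n\}\cup\{3i+1:i>n\}$ and all $\{3i:i\le n\}\cup\{3i+1:n<i\le m\}\cup\{3m+2\}$ is in $[\mathbf{Mon}]\setminus[\mathbf{Mon}^d]$.*
4. *The class consisting of $2\mathbb N$, all $\{0,2,\dots,2n\}\cup\{2n+1\}$ and all $\{0,2,\dots,2n\}\cup\{2n+1,2m\}$ is in $[\mathbf{Mon}^d]\setminus[\mathbf{Mon}]$.*

The negative parts also hold for non-computable learners. The four learners for the positive parts have uniformly decidable hypotheses. In items 3 and 4 they move through the three kinds of languages in the listed order, so they are cautious.

## 3 General observations

In this section we prove all the inclusions for the sixteen levels.

### 3.1 Adding weak monotonicity

**Lemma 3.1.** *Let $(H_n)$ be a successful run for $L$ that satisfies a basic restriction $\beta$.*

1. *The patched run is successful and satisfies $\beta\,\mathbf{Cons}$.*
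2. *Suppose $H_n\subseteq G_n\subseteq H_n\cup G_{n-1}$ for all $n$, where $G_{-1}=\emptyset$. Then $(G_n)$ satisfies $\beta$. If $\beta\le\mathbf{Mon}$, then also $G_n\cap L=H_n\cap L$.*

*Proof.* A basic restriction only prescribes, for each number, the directions in which its membership may change. After patching, a number follows its old membership values for a while and then takes its final value. This gives item 1.

For item 2, note that $G_n\subseteq\bigcup_{k\le n}H_k$. Hence $G_n=H_n$ under $\mathbf{SMon}$, and $G_n\cap L=H_n\cap L$ under $\mathbf{Mon}$. The two dual restrictions carry over because $G_n\setminus G_{n-1}\subseteq H_n\setminus H_{n-1}$ for $n\ge1$. ∎

**Theorem 3.2.** *For basic $\beta$ we have $\beta_0=[\beta\,\mathbf{Cons}\,\mathbf{WMon}]$. If $\beta\le\mathbf{Mon}$, then $\beta_2=\beta_3$. If $\beta\le\mathbf{SMon}^d$, then $\beta_0=\beta_3$.*

*Proof.* Let $h$ be a $\beta$-learner. By Lemma 3.1 we may take it to be consistent. Define recursively
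$$G_\sigma=H_\sigma\cup\bigcup\{G_\rho^t:\rho\sqsubset\sigma,\ t\in\mathbb N,\ G_\rho^t\cap\mathrm{neg}(\sigma)=\emptyset\}.$$
Fix an informant $I$ for a target $L$. The run $(G_n)$ satisfies $\mathbf{Cons}$, $\mathbf{WMon}$ and the inclusions in Lemma 3.1(2). Hence it satisfies $\beta$.

Let $H_n=L$ for all $n\ge n_0$. For these $n$ we have $L\subseteq G_{n+1}\subseteq G_n$. Choose $n_1\ge n_0$ such that each $G_k$ with $k<n_0$ is contained in $L$ or meets $\mathrm{neg}(I[n_1])$. If $G_{n_1}=L$, the run is successful. Otherwise, let $n_2>n_1$ be least such that some $x\in G_{n_1}$ lies in $\mathrm{neg}(I[n_2])$. Then $x\in G_k$ for $n_0\le k\le n_1$, and by $\mathbf{WMon}$ also for $n_1\le k<n_2$.

So each $G_k$ with $k<n_2$ is contained in $L$ or contributes only a finite set to $G_{n_2}$. Thus $G_{n_2}\setminus L$ is finite, and consistency eventually removes it.

Now suppose that $\beta\le\mathbf{Mon}$ and that the consistent learner $h$ satisfies $\mathbf{WMon}^d$. Let $s\le t$ and let $G_s$ fit $I[t]$. Its subset $H_s$ has the same intersection with $L$, so it also fits $I[t]$. Hence $H_j\subseteq H_s$ for $s\le j\le t$, which gives $G_t\subseteq G_s$. This proves $\beta_2=\beta_3$.

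The last claim follows from the first, because $\mathbf{SMon}^d$ implies $\mathbf{WMon}^d$. ∎

**Theorem 3.3.** *For basic $\beta$ we have $\beta_1=[\beta\,\mathbf{WMon}^{\&}]$.*

*Proof.* Let $h$ be a $\beta\,\mathbf{WMon}^d$-learner. On $I[n]$, conjecture $G_n=\bigcup_{k\in J_n}H_k$, where
$$J_n=\{n\}\cup\{k<n: H_k^t\text{ fits }I[n]\text{ for some }t\ge n\}.$$
These sets are uniformly r.e., and $J_{n+1}\subseteq J_n\cup\{n+1\}$. So $\beta$ is preserved by Lemma 3.1(2).

Let $I$ be an informant for a target $L$. A wrong $H_k$ either misses an element of $L$ or enumerates a non-element at some fixed time. In both cases $k\notin J_n$ for large $n$. Only finitely many $H_k$ are wrong, so the new run is successful.

Let $s\le t$, let $G_s$ fit $I[t]$, and put $k=\min J_s$. We claim that $G_s=H_k$. This is clear if $k=s$. If $k<s$, then $\mathrm{pos}(I[s])\subseteq H_k\subseteq G_s$, so $H_k$ fits $I[s]$. By $\mathbf{WMon}^d$ it contains all $H_j$ with $k\le j\le s$, which proves the claim.

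Consequently $H_k$ fits $I[t]$. This gives $k\in J_t$, and so $G_s\subseteq G_t$. It also gives $H_j\subseteq H_k$ for $s\le j\le t$, and so $G_t\subseteq G_s$. ∎

### 3.2 Adding semantic conservativeness

**Lemma 3.4.** *Let $\beta$ be basic. A class that has a $\beta$-learner with uniformly decidable hypotheses is in $\beta_3$.*

*Proof.* Keep the previous hypothesis if it fits the data. Otherwise, and at the start, output the patched hypothesis of the given learner. The result satisfies $\mathbf{Cons}\,\mathbf{WMon}^{\&}$. It only skips and repeats entries of the patched run, so it satisfies $\beta$. It is successful because every wrong hypothesis is eventually replaced. ∎

For r.e. hypotheses this test is not available. The next construction enumerates the hypotheses for all data sequences together.

**Theorem 3.5.** *We have $\mathbf T_0=\mathbf T_3$ and $\mathbf{SMon}_0\subseteq\mathbf{Mon}^d_3$.*

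*Proof.* Let $h$ be the given learner, transformed as in Theorem 2.1. Then every informant $I$ for a target $L$ has a prefix $I[n_0]$ such that
$$H_\tau=L\quad\text{for all }\tau\sqsupseteq I[n_0]\text{ that }L\text{ fits}.\tag{$*$}$$

**Construction.** Every data sequence $\sigma$ carries a finite set $S_\sigma$, initially $\mathrm{pos}(\sigma)$. It may also hold a number called its *bound*. Initially there are no bounds.

For finite $Q$, the pair $(\sigma,Q)$ *covers* $\tau$ if $\sigma\sqsubseteq\tau$ and $Q$ fits $\tau$. The pair is *admissible* if $Q$ fits $\sigma$ and $S_\tau\subseteq Q$ for all covered $\tau$. To *accept* it means to set $S_\tau=Q$ and to delete the bound of $\tau$, for all covered $\tau$.

Let $\Sigma_t$ be the finite set of data sequences of length at most $t$ that mention only numbers below $t$. Stage $t$ treats the $\sigma\in\Sigma_t$ in order of increasing length. Call $\sigma$ *eligible* if the following hold at its turn.

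- (E1) No $S_\rho$ with $\rho\sqsubset\sigma$ fits $\sigma$.
- (E2) No $\rho\sqsubset\sigma$ holds a bound $b$ with $\mathrm{pos}(\sigma)\subseteq[0,b)$. We say that such a bound *blocks* $\sigma$.

If $\sigma$ is eligible and holds a bound $b$, we accept $(\sigma,H_\sigma^t\cap[0,b))$ provided that it is admissible. At the end of the stage, every sequence that was eligible and holds no bound receives the bound $t+1$.

Admissibility says that $Q$ fits $\sigma$ and contains $Q'$ for every previously accepted $(\sigma',Q')$ that covers a common sequence with $(\sigma,Q)$. Two pairs cover a common sequence exactly if both cover the longer of $\sigma$ and $\sigma'$. So the construction is effective. Each $S_\sigma$ only grows, and we let $G_\sigma$ be its limit.

**The restrictions.** At all times $S_\rho$ fits $\rho$. Moreover, if $\rho\sqsubseteq\tau$ and $S_\rho$ fits $\tau$, then $S_\tau=S_\rho$. This holds initially. Suppose that $(\sigma,Q)$ is accepted and that afterwards $S_\rho$ fits $\tau$. If $\rho$ is covered, so is $\tau$. If $\tau$ were covered but $\rho$ were not, we would have $\rho\sqsubset\sigma\sqsubseteq\tau$, contrary to (E1). So both sets become $Q$ or both are unchanged.

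At all late stages, $S_\rho$ fits a given $\tau$ exactly if $G_\rho$ does. Hence $g$ satisfies $\mathbf{Cons}\,\mathbf{WMon}^{\&}$ on all data.

Also $G_\sigma\subseteq\mathrm{pos}(\sigma)\cup\bigcup_{\rho\sqsubseteq\sigma}H_\rho$. If $h$ is strongly monotone, all hypotheses of $g$ are therefore subsets of the target, and $\mathbf{Mon}^d$ holds.

**Success.** Fix $L$, $I$ and $n_0$ as in $(*)$. Call a prefix $\sigma$ of $I$ *long* if it extends $I[n_0]$ and every accepted pair $(\rho,Q)$ covering it has $Q\subseteq L$.

Almost all prefixes are long. Indeed, pairs with $I[n_0]\sqsubseteq\rho\sqsubseteq\sigma$ have $Q\subseteq L$. For each of the finitely many shorter $\rho$, the accepted sets form an increasing chain. Those not contained in $L$ thus share a non-element of $L$, which $I$ eventually shows.

Call a bound *permanent* if it is never deleted.

*Claim 1. If $\sigma$ satisfies (E1) at almost all stages and is not blocked by a permanent bound, then it is eligible infinitely often.*

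A proper prefix that receives only finitely many bounds eventually does not block $\sigma$. If all proper prefixes are of this kind, we are done. Otherwise, let $\rho$ be the longest one that receives infinitely many bounds, and consider a late stage at whose end it receives one. Then $\rho$ was eligible and held no bound after its turn. Any shorter prefix that receives infinitely many bounds held none either, since by now its bounds are large enough to block $\rho$. So $\sigma$ is eligible at this stage.

*Claim 2. A long $\sigma$ with permanent bound $b$ is blocked by a permanent bound $b'\ge b$.*

The sequence $\sigma$ was eligible at stage $b-1$. A permanent bound $b'$ is held from stage $b'$ on, so if it blocks $\sigma$, then $b'\ge b$. Suppose there is no such bound. No pair covering $\sigma$ is accepted from stage $b$ on, so (E1) persists. By Claim 1, $\sigma$ is eligible at a stage so late that its proposed set is $Q=L\cap[0,b)$. This set fits $\sigma$, since $\sigma\in\Sigma_{b-1}$.

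Let $(\sigma',Q')$ be an accepted pair that covers a common sequence with $(\sigma,Q)$.

- If $\sigma'\sqsubseteq\sigma$, this pair covers $\sigma$. So it was accepted before stage $b$, and $Q'\subseteq L$ because $\sigma$ is long.
- If $\sigma\sqsubset\sigma'$, then $Q$ fits $\sigma'$, so $b$ blocks $\sigma'$. Again the pair was accepted before stage $b$. Thus $\sigma'\in\Sigma_{b-1}$, so $L$ fits $\sigma'$, and $Q'\subseteq L$ by $(*)$.

Sets accepted before stage $b$ lie in $[0,b)$, so $Q'\subseteq Q$ in both cases. Hence $(\sigma,Q)$ is accepted and $b$ is deleted. This contradiction proves Claim 2.

Only finitely many prefixes of $I$ are not long. By Claim 2 and induction on length, all permanent bounds along $I$ are therefore at most some $b^*$.

By $\mathbf{WMon}^{\&}$, it suffices to find one prefix $\sigma$ of $I$ with $G_\sigma=L$. Suppose there is none. Long prefixes satisfy $\mathrm{pos}(\sigma)\subseteq G_\sigma\subseteq L$, so $L$ is infinite. Infinitely many prefixes $\sigma$ are fitted by no $G_\rho$ with $\rho\sqsubset\sigma$: the empty prefix has this property, and if $\sigma$ has it, so does the shortest prefix that $G_\sigma$ does not fit.

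Take such a $\sigma$ that is long and has $\mathrm{pos}(\sigma)\not\subseteq[0,b^*)$. It satisfies (E1) at almost all stages, so it is eligible infinitely often by Claim 1. Its bounds exceed $b^*$, so each of them is deleted. At late stages, (E1) shows that only its own pairs can cover it. Hence $G_\sigma$ contains $H^t_\sigma\cap[0,b)$ for arbitrarily large $b$ and $t$. Thus $G_\sigma=L$, a contradiction. ∎

**Corollary 3.6.** *For basic $\beta\ne\mathbf{Mon}$ we have $[\beta]=[\beta\,\mathbf{Dec}]=[\beta\,\mathbf{NU}]$.*

*Proof.* Since $\mathbf{Dec}$ implies $\mathbf{NU}$, it suffices to obtain $\mathbf{Dec}$. Both $\mathbf{Mon}^{\&}$ and $\mathbf{Cons}\,\mathbf{WMon}^{\&}$ imply $\mathbf{Dec}$, so only $\beta=\mathbf{Mon}^d$ remains. Take a $\mathbf{Mon}^d\,\mathbf{Cons}\,\mathbf{WMon}$-learner from Theorem 3.2, and let $r\le s\le t$ with $G_r=G_t$. Then $G_r$ fits $I[t]$, so $G_r\subseteq G_s\subseteq G_r\cup L$. Hence $G_s$ fits $I[t]$, and $G_s\subseteq G_t$. ∎

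## 4 Monotonicity and consistency

In this section we prove the five separations that remain. Each class contains a slowly enumerated language $K$, which the opposing learner must eventually conjecture. Monotonicity then makes later hypotheses inherit elements of $K$. Dual monotonicity makes earlier hypotheses inherit the mistakes of later ones.

### 4.1 A common framework

Partition $\mathbb N$ into infinite sets $U_e$, for $e\in\mathbb N$. Inside $U_e$ we work against the learner $g=\varphi_e$. Let $o=\min U_e$, and split $U_e\setminus\{o\}$ into sets $R_i$, for $i\in\mathbb N$, with $\min R_i>i$. Each $R_i$ consists of its least element, the *marker* $m_i$, and infinitely many disjoint infinite *columns*. The two least elements of a column are its *guards*, and the rest is its *body*. We choose all these partitions computably.

Uniformly in $e$, we enumerate a set $K\subseteq U_e$, starting with $\{o\}$. For each $i$ there is a *module* $i$ that enumerates only numbers from $R_i$. Each step of its program waits for a condition and then acts.

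At stage $t$, we consider the uncancelled modules $i\le t$ whose condition holds for the current approximations of $K$ and the $G_\sigma$, with all numerical witnesses at most $t$. The least such module, if any, acts and *cancels* all modules $j$ with $i<j\le t$. A module that is never cancelled is a *survivor*. For fixed witnesses, every condition below depends on only finitely many memberships.

**Lemma 4.1.**

1. *After a survivor acts at stage $t$, no other module enumerates a number $\le t$.*
2. *A survivor does not wait forever for a condition that is true of the final sets.*
3. *If every survivor acts finitely often, then there are infinitely many survivors.*

*Proof.* If $i$ survives, no smaller module acts from stage $i$ on. This gives item 2. It also gives item 1, since the modules in $(i,t]$ are cancelled and larger ones only enumerate numbers above $t$.

Module $0$ survives. If a survivor $i$ never acts, then $i+1$ survives. If it last acts at stage $t$, then $t+1$ survives. This gives item 3. ∎

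Each separating class will be a union $\bigcup_e\mathcal L_e$. Here $K\in\mathcal L_e$, and every member of $\mathcal L_e$ is a subset of $U_e$ containing $o$. The first positive datum therefore reveals $e$.

For the negative parts, we assume that $g=\varphi_e$ learns $\mathcal L_e$ under the restrictions in question, and we fix $k_0$ with
$$G_{K[n]}=K\quad\text{for all }n\ge k_0 .$$
When discussing module $i$, we write $m=m_i$ and $A=K\cup\{m\}$. The targets used against $g$ for this module agree with $K$ below $m$. So for $i\ge k_0$, their canonical informants start with $K[k_0]$.

### 4.2 Separations for the classic variants

**Theorem 4.2.** *We have* (a) $\mathbf{SMon}_0\not\subseteq\mathbf{Mon}_1$, (b) $\mathbf{SMon}_1\not\subseteq\mathbf{Mon}_2$ *and* (c) $[\mathbf{Mon}]\not\subseteq[\mathbf{Mon}\,\mathbf{NU}]$.

*Proof.* For (a) and (c), each module runs the following program.

1. Wait for an $\ell$, greater than $m$ and than all stages at which this module has acted, with $m\in G_{A[\ell]}$. Fix $\sigma=A[\ell]$. Choose a column of $R_i$ whose elements exceed the current stage, and let $Y$ be its body.
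2. Wait for $n>\min Y$ and $y\in Y$ with $y\ge n$ and $y\in G_\tau$, where $\tau=(A\cup Y)[n]$. Enumerate $Y\cap[0,n)$ into $K$.
3. Wait for some $w\in G_\sigma\setminus A$. Enumerate into $K$ a guard of the column that differs from $w$. Return to step 1.

For (b), step 1 takes $\ell=m+1$ without testing $m\in G_{A[\ell]}$. Step 3 additionally enumerates $m$, and then the module stops.

In all three cases, $\mathcal L_e$ contains $K$, and it contains $A\cup Y$ for each survivor that waits forever in step 2 or 3. For (a) and (c), it also contains $A$ for every other survivor. For (c), it further contains $A$ for each survivor that waits forever in step 3.

**The classes are learnable.** We use canonical informants and conjecture $\emptyset$ until $e$ is known. A column of $R_j$ is *announced* if the data label $m_j$ and the least element of its body as positive, and both its guards as negative.

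No column is announced on $K$. In (a) and (c), $K$ contains no marker. In (b), a marker enters $K$ only together with a guard of the single column its module uses. On a target $A\cup Y$, only the column of $Y$ is announced, because earlier columns of the module have a guard in $K$. For the same reason, no column is announced on a target $A$ from (a).

For (a), conjecture the union of $K$, the markers seen to be positive and the announced bodies. This learner is successful and strongly monotone.

For (b), conjecture $K$ until a column is announced, and then add its body and its module's marker. This learner is successful and strongly monotone. Each change follows a positive datum outside the old hypothesis, so it also satisfies $\mathbf{WMon}^d$.

For (c), proceed as in (a), but stop including an announced body $Y$ once one of its elements is labeled negative. This happens only on the additional targets $A$. There $Y\cap A\subseteq K$, so the learner is successful and monotone.

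**The opponent fails.** Consider a survivor. By Lemma 4.1(1), each $\sigma$ it fixes is a prefix of the canonical informant for the final set $A$. Likewise, each $w$ it finds stays outside $A$. Thus
$$\text{whenever step 3 is completed, } G_\sigma\ne A.\tag{$\dagger$}$$

The survivor does not wait forever in step 1. This is trivial in (b), and otherwise $A$ would be a target. It does not wait forever in step 2, as $A\cup Y$ would be a target. It does not act infinitely often, as $A$ would be a target on which $g$ errs infinitely often, by $(\dagger)$. By Lemma 4.1(3), there is a survivor $i\ge k_0$.

In (b), this survivor cannot complete step 3. Otherwise $A=K$ and $\sigma=K[m+1]$, so $(\dagger)$ would contradict the choice of $k_0$. In all three cases, it therefore waits forever in step 3.

It follows that $G_\sigma\subseteq A$ and that $A\cup Y$ is a target whose canonical informant has the prefixes $K[k_0]\sqsubseteq\sigma\sqsubseteq\tau$. Monotonicity gives $K\subseteq G_\sigma$. Also $m\in G_\sigma$, by step 1 in (a) and (c), and by consistency in (b). Hence $G_\sigma=A$.

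By step 2, $A$ fits $\tau$, while $y\in G_\tau\setminus A$. In (a) and (b), this violates $\mathbf{WMon}^d$. In (c), $A$ is a target on which $g$ is correct at $\sigma$ and wrong at $\tau$, which violates $\mathbf{NU}$. ∎

The three learners in this proof can be taken to converge syntactically. In particular, conservativeness and non-U-shapedness also restrict monotone *explanatory* learning from informants.

### 4.3 Separations for the dual variant

**Theorem 4.3.** *We have* (a) $\mathbf{Mon}^{\&}_0\not\subseteq\mathbf{Mon}^d_1$, (b) $\mathbf{Mon}^{\&}_1\not\subseteq\mathbf{Mon}^d_2$ *and* (c) $\mathbf{Mon}^d_2\not\subseteq\mathbf{Mon}^d_3$.

*Proof.* Let $u\in R_i$ be a guard, let $Y\subseteq R_i$ be a body with $p=\min Y>u$, and let $F\subseteq K\cap(u,p)$. Put
$$B_u=A\cup\big(R_i\cap[u,\infty)\big),\qquad C_F=(A\cup Y)\setminus(F\cup\{u\}).$$
We suppress the dependence of $C_F$ on $u$ and $Y$. In (a) and (b), any guard $u$ is permitted. In (c), $u$ is always the least guard in $R_i$. Module $i$ runs the following program.

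1. Wait for $u$ and $Y$ as above, $n>p$, and $y\in Y$ with $y\ge n$, such that with $V=(K\cup Y)\cap[p,n)$:
   - (W1) $A\cap[0,u)\subseteq G_{A[u]}$,
   - (W2) $V\subseteq G_{B_u[p]}$,
   - (W3) $y\in G_{C_F[n]}$ for every $F\subseteq K\cap(u,p)$.

   Enumerate $Y\cap[p,n)$ into $K$. In (a) and (b), stop.
2. In (c), wait for $V\subseteq G_{A[u+1]}$. Then enumerate $u$ into $K$ and stop.

Markers never enter $K$. By Lemma 4.1(3), we can fix a survivor $i\ge k_0$. If it performs step 1, then (W1)–(W3) remain true of the final sets, $V=A\cap[p,n)$, and $y\notin A$.

Write $P=A\cap[0,u)$, $\rho=P[u]$ and $\rho'=P[u+1]$. In all three parts, the opponent satisfies $\mathbf{Mon}^d\,\mathbf{WMon}^d$. We first prove three claims about this survivor.

*Claim 1. Suppose (W1) holds for a permitted $u$, and $B_u$ and all corresponding sets $C_F$ are targets. Then the condition of step 1 is true.*

Choose $Y$ with $p$ so large that $G_{B_u[p]}=B_u\supseteq K\cup Y$. Then choose $n>p$ with $G_{C_F[n]}=C_F$ for each of the finitely many $F$. Any $y\in Y$ with $y\ge n$ will do.

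*Claim 2. If step 1 is performed and $B_u\setminus\{v\}$ is a target for every $v\in V$, then $V\subseteq G_\rho$.*

The canonical informant for $B_u\setminus\{v\}$ has the prefixes $\rho\sqsubseteq B_u[p]$. By (W2), $G_{B_u[p]}$ contains the non-element $v$. So $v\in G_\rho$ by $\mathbf{Mon}^d$.

*Claim 3. Suppose step 1 is performed and all $C_F$ for the chosen $u$ and $Y$ are targets. Then no $\sigma\in\{\rho,\rho'\}$ satisfies $P\cup V\subseteq G_\sigma\subseteq A\setminus\{u\}$.*

Otherwise, put $F=(K\cap(u,p))\setminus G_\sigma$. Then $G_\sigma$ agrees with $C_F$ below $n$, and $\sigma\sqsubseteq C_F[n]$. By (W3) and $\mathbf{WMon}^d$ we get $y\in G_\sigma\subseteq A$, a contradiction.

**Parts (a) and (b).** A *block* of module $j$ is a set $\{m_j\}\cup Y$ for a body $Y\subseteq R_j$, or a set $\{m_j\}\cup(R_j\cap[u,\infty))$ for a guard $u\in R_j$. A block is determined by its two least elements.

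Let $\mathcal L_e$ consist of $K$ and all $L=(K\cup E)\setminus D$ such that $E$ is a block of some module $j$, the set $D\subseteq K\setminus\{o\}$ is finite, and $L\cap R_j$ has the same two least elements as $E$. For (a), add $K\cup\{m_j\}$ for every module $j$ that never acts.

On canonical informants, conjecture the union of the sets $K$ over all $e$ until $e$ is known. Afterwards, conjecture $(K\cup E)\setminus\mathrm{neg}(\sigma)$ on data $\sigma$. Initially $E=\emptyset$. Once a marker $m_j$ and a second element of $R_j$ have appeared as positive data, $E$ is the block they determine. In (a) only, we use $E=\{m_j\}$ between these two events.

This learner is successful. Every change in the membership of a number is a change to its correct value, so it satisfies $\mathbf{Mon}^{\&}$. In (b), hypotheses gain elements only when the block is added. All earlier hypotheses omit the marker, which has been seen by then. Hence this learner also satisfies $\mathbf{WMon}^d$.

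Suppose the survivor $i$ never acts. Then $K\cap R_i=\emptyset$, and all $B_u$ and $C_F$ are targets. In (a), $A$ is a target, so (W1) holds for large $u$. In (b), (W1) holds by consistency on $B_u$. Claim 1 now contradicts Lemma 4.1(2). So step 1 is performed, and $K\cap R_i=Y\cap[p,n)$.

For the chosen $u$ and $Y$, all $C_F$ and all $B_u\setminus\{v\}$ with $v\in V$ are targets. By (W1) and Claim 2, we have $P\cup V\subseteq G_\rho$.

Take another body $Y'\subseteq R_i$ with $\min Y'>u$. Then $L'=(K\setminus R_i)\cup\{m\}\cup Y'$ is a target. The canonical informants for $L'$ and $C_\emptyset$ both extend $\rho$, which extends $K[k_0]$. So $\mathbf{Mon}^d$ gives
$$G_\rho\subseteq(K\cup L')\cap(K\cup C_\emptyset)=A .$$
As $u\notin A$, this contradicts Claim 3.

**Part (c).** Let $\mathcal L_e$ consist of $K$ and, for each survivor, the following languages:

- the finite set $P$;
- if step 2 is never performed, $B_u$ and all $B_u\setminus\{v\}$ with $v\in K$ and $v>u$;
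- if step 1 is never performed, all $C_F$ for all bodies $Y$ of the module;
- if step 2 is performed, all $C_F$ for the chosen $Y$.

Because of consistency, we define the learner on arbitrary informants. It always outputs a set $X$ patched with the data, where $X$ depends on its phase.

- Phase 0 lasts until a positive datum appears, and $X=\mathbb N$.
- Phase 1 lasts until a marker $m_j$ has been labeled positive and the least guard $u$ of $R_j$ has been labeled. Here $X=K$.
- If $u$ is positive, phase 2 follows, with $X=B_u$.
- If $u$ is negative, phase 3 follows, with $X=\emptyset$.
- A learner already in phase 3 enters phase 4 when a new positive datum from a body $Y\subseteq R_j$ arrives and all numbers below $p=\min Y$ have been labeled. Then $X=(K\cap[p,\infty))\cup Y$.

The learner ends in phase 1 on $K$, in phase 2 on $B_u$ and $B_u\setminus\{v\}$, and in phase 3 on $P$. On $C_F$ it reaches phase 4, where its hypothesis is exactly $C_F$. It is consistent and successful. It never gains a non-element: hypotheses in phases 3 and 4 are subsets of the target, and in phase 2 the target contains $B_u\setminus K$. So it satisfies $\mathbf{Mon}^d$.

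For $\mathbf{WMon}^d$, let $s\le t$ and let $H_s$ fit $I[t]$. If $s$ and $t$ lie in the same phase, then $H_t=H_s$. If $s$ is in phase 0 or $t$ is in phase 3, then $H_t\subseteq H_s$. We show that no other case occurs.

If $s$ is in phase 3 and $t$ in phase 4, then $H_s$ misses the datum that started phase 4. So let $s$ be in phase 1 and $t$ in phase 2 or 4. Then $H_s$ contains the marker, which must therefore have been seen by time $s$. Hence $u$ was unlabeled at time $s$, and $H_s$ agrees with $K$ on $u$.

- In phase 2, $u$ is positive but $u\notin K$.
- In phase 4, either $u\in K$ although it is negative, or the module never acts. In the latter case, the datum that started phase 4 is new and outside $K$, so $H_s$ misses it.

Each of these contradicts the assumption that $H_s$ fits $I[t]$. Thus the class is in $\mathbf{Mon}^d_2$.

Now let the opponent also satisfy $\mathbf{Cons}\,\mathbf{WMon}$. Consistency and dual monotonicity on the target $P$ give
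$$P\subseteq G_\rho\subseteq A\qquad\text{and}\qquad P\subseteq G_{\rho'}\subseteq A\setminus\{u\}.$$
In particular, (W1) holds. By Claim 1 and Lemma 4.1(2), the survivor performs step 1.

Suppose it never performs step 2. Then $u\notin A$, so $\rho'=A[u+1]$ and $G_\rho$ fits $\rho'$. Claim 2 and $\mathbf{WMon}$ on the target $P$ give $V\subseteq G_\rho\subseteq G_{\rho'}$. This is the condition of step 2, contrary to Lemma 4.1(2).

So step 2 is performed, and $V\subseteq G_{\rho'}$. Now $\rho'$ contradicts Claim 3. ∎

### 4.4 The full picture

**Theorem 4.4.** *For every conjunction $\delta$ of the nine monotonicity restrictions and $\mathbf{Cons}$, there are a basic $\beta$ and $j\le3$ with $[\delta]=\beta_j$. For basic $\beta,\gamma$ and $j,k\le3$, we have $\beta_j\subseteq\gamma_k$ if and only if $\beta\le\gamma$ and at least one of the following holds:*

1. $j\ge k$;
2. $\gamma=\mathbf T$;
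3. $\beta\le\mathbf{SMon}^d$;
4. $\beta=\mathbf{SMon}$ *and* $\gamma=\mathbf{Mon}^d$;
5. $\beta\le\mathbf{Mon}$ *and* $j=2$.

*In particular, these conjunctions define exactly sixteen sets of learnable classes.*

*Proof.* On successful runs, $\delta$ is equivalent to a basic $\beta$ together with a subset of $\{\mathbf{Cons},\mathbf{WMon},\mathbf{WMon}^d\}$. If the subset omits $\mathbf{WMon}^d$, then $[\delta]=\beta_0$ by Theorem 3.2. If it contains $\mathbf{WMon}^d$ but omits $\mathbf{Cons}$, then $[\delta]=\beta_1$ by Theorem 3.3. The remaining two subsets define $\beta_2$ and $\beta_3$.

Given $\beta\le\gamma$, condition 1 suffices by definition, conditions 2 and 4 suffice by Theorem 3.5, and conditions 3 and 5 suffice by Theorem 3.2.

Suppose $\beta\not\le\gamma$. Inspection of the order shows that $\alpha\le\beta$ and $\gamma\le\alpha'$ for some $\alpha,\alpha'$ with $\{\alpha,\alpha'\}=\{\mathbf{SMon},\mathbf{SMon}^d\}$ or $\{\alpha,\alpha'\}=\{\mathbf{Mon},\mathbf{Mon}^d\}$. Theorem 2.2 and Lemma 3.4 give $\alpha_3\not\subseteq\alpha'_0$. Hence $\beta_j\not\subseteq\gamma_k$.

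Finally, suppose that $\beta\le\gamma$ and $\beta_j\subseteq\gamma_k$, but all five conditions fail. Then $j<k$ and $\mathbf{SMon}\le\beta\le\gamma\ne\mathbf T$.

*Case 1: $\gamma\le\mathbf{Mon}$.* Then $j\le1$ and $\mathbf{SMon}_j\subseteq\mathbf{Mon}_{j+1}$, contrary to Theorem 4.2.

*Case 2: $\gamma=\mathbf{Mon}^d$.* Then $\mathbf{Mon}^{\&}\le\beta$. If $j\le1$, we get $\mathbf{Mon}^{\&}_j\subseteq\mathbf{Mon}^d_{j+1}$. If $j=2$, then $\beta=\mathbf{Mon}^d$, and we get $\mathbf{Mon}^d_2\subseteq\mathbf{Mon}^d_3$. Both contradict Theorem 4.3.

This yields the table in Section 1.1, with $3\cdot1+3\cdot3+4=16$ levels. ∎

**Remark 4.5.** With an oracle for the halting problem, the test in Lemma 3.4 can be carried out for all r.e. hypotheses. The separations of Theorem 2.2 remain valid. For learners with this oracle, there are therefore exactly seven levels.

## 5 Cautiousness

In this section we place the remaining restrictions of [Moh22] in the map of single restrictions.

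**Theorem 5.1.** *We have $[\mathbf{Caut}_{\mathbf{Tar}}]=[\mathbf{Caut}]$.*

*Proof.* Successful cautious runs are target-cautious. Conversely, let $h$ be target-cautious. By Theorem 2.1, it suffices to work on the canonical informant for a target $L$. Put $P_n=L\cap[0,n)$.

We define finite sets $G_n^t$, starting from $G_n^{n-1}=P_n$. Stage $t$ treats $n=0,\dots,t$ in order. Call $n$ *active* if $P_n\not\subseteq G_k^t$ for all $k<n$.

- If $n$ is active, let $G_n^t=H_n^t$ if $P_n\subseteq H_n^t$, and $G_n^t=P_n$ otherwise.
- If $n$ is inactive, let $G_n^t$ be an inclusion-maximal set among the $G_k^t\supseteq G_n^{t-1}$ with $k<n$. If there is none, keep $G_n^{t-1}$.

An inactive index stays inactive, and the sets only grow. Their limits $G_n$ are uniformly r.e. in $L[n]$. Every $G_n^t$ is some $P_k$ or some $H_k^s$. Furthermore:
$$\text{if }G_n\text{ is infinite, then }G_n=G_k=H_k\text{ for an always active }k\le n.\tag{$\ddagger$}$$
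This follows by induction on $n$, since an inactive index with an infinite limit copies some smaller index infinitely often.

Suppose $G_n\subsetneq G_j$ with $j<n$. The construction never permits $G_n^t\subsetneq G_j^t$, so both limits are infinite. By $(\ddagger)$, they are the limits of two different always active indices that are at most $n$. Both contain $P_n$, so the larger of these indices becomes inactive, a contradiction. Hence $g$ is cautious.

Using target-cautiousness, choose $n_1$ such that $H_n=L$ for all $n\ge n_1$ and every wrong $H_k$ misses an element of $P_{n_1}$. Call a set *large* if it contains $P_{n_1}$. Every large $G_n^t$ is contained in $L$. If some $G_j$ equals $L$, cautiousness therefore gives $G_n=L$ for all $n\ge\max(j,n_1)$.

Suppose no $G_j$ equals $L$. Then $L$ is infinite, every $n\ge n_1$ becomes inactive, and every large $G_j$ is finite by $(\ddagger)$. Choose $s\ge n_1$ such that every large $G_j$ with $j\le n_1$ is complete at stage $s$. We show by induction on $n$ that every large $G_n^t$ with $t\ge\max(s,n)$ equals $G_j^s$ for some $j\le\min(s,n)$.

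For $n\le n_1$, this holds by the choice of $s$. An index $n>n_1$ becomes inactive, so the induction hypothesis gives $P_n\subseteq G_j^s$ for some $j<n$ with $j\le s$. Hence $n$ is inactive from stage $\max(s,n)$ on. At that stage its set is $G_n^s$ if $n\le s$, and otherwise it is a copy of a large set of smaller index. All later changes are such copies too. This completes the induction.

So every $P_n$ lies in the finite set $\bigcup_{j\le s}G_j^s$, although $L$ is infinite. This contradiction shows that $g$ is successful. ∎

**Corollary 5.2.** *We have $[\mathbf{SMon}]\subsetneq[\mathbf{Caut}]$. The sets $[\mathbf{Caut}_{\mathbf{Fin}}]$ and $[\mathbf{Caut}_\infty]$ are incomparable, and each properly contains $[\mathbf{Caut}]$. Each of these three cautious levels is incomparable with each of $[\mathbf{SMon}^d]$, $[\mathbf{Mon}^{\&}]$, $[\mathbf{Mon}]$ and $[\mathbf{Mon}^d]$.*

*Proof.* The inclusions hold by definition. Items 3 and 4 of Theorem 2.2 give cautiously learnable classes outside $[\mathbf{Mon}^d]$ and outside $[\mathbf{Mon}]$.

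The cofinite sets are learned by conjecturing $\mathbb N\setminus\mathrm{neg}(\sigma)$, which satisfies $\mathbf{SMon}^d$ and $\mathbf{Caut}_{\mathbf{Fin}}$. The class in item 2 of Theorem 2.2 is learned by passing from $\mathbb N$ to a finite set, which satisfies $\mathbf{SMon}^d$ and $\mathbf{Caut}_\infty$.

As in [Moh22, Chapter 4], any learner for either class conjectures $\mathbb N$ on some $\mathbb N[n]$, and a smaller member of the class extends these data. So the first class is not in $[\mathbf{Caut}_\infty]$, and the second is not in $[\mathbf{Caut}_{\mathbf{Fin}}]$. All claimed separations follow. ∎

## 6 Further research

Theorem 4.4 does not cover conjunctions that involve cautiousness, decisiveness or non-U-shapedness. Theorem 4.2(c) shows that these restrictions also interact with monotonicity. We do not know whether $[\mathbf{Mon}\,\mathbf{NU}]=[\mathbf{Mon}\,\mathbf{Dec}]$, or whether cautious learners can always be made consistent.

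Our separations also use that the learners need to be monotone only on the languages they learn. The classification for globally required monotonicity remains open.

## Bibliography

- [AKS18] M. Aschenbach, T. Kötzing, K. Seidel. Learning from informants: relations between learning success criteria. arXiv:1801.10502, 2018.
- [Ang80] D. Angluin. Inductive inference of formal languages from positive data. *Information and Control* 45, 1980.
- [BCM+08] G. Baliga, J. Case, W. Merkle, F. Stephan, R. Wiehagen. When unlearning helps. *Information and Computation* 206, 2008.
- [CL82] J. Case, C. Lynes. Machine inductive inference and language identification. *ICALP*, 1982.
- [DK20] V. Doskoč, T. Kötzing. Cautious limit learning. *ALT*, 2020.
- [DK21a] V. Doskoč, T. Kötzing. Mapping monotonic restrictions in inductive inference. *CiE*, 2021.
- [DK21b] V. Doskoč, T. Kötzing. Normal forms for semantically witness-based learners in inductive inference. *CiE*, 2021.
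- [FJO94] M. Fulk, S. Jain, D. Osherson. Open problems in "Systems that learn". *Journal of Computer and System Sciences* 49, 1994.
- [Gol67] E. M. Gold. Language identification in the limit. *Information and Control* 10, 1967.
- [Jan91] K. P. Jantke. Monotonic and non-monotonic inductive inference. *New Generation Computing* 8, 1991.
- [JS98] S. Jain, A. Sharma. Generalization and specialization strategies for learning r.e. languages. *Annals of Mathematics and Artificial Intelligence* 23, 1998.
- [KP16] T. Kötzing, R. Palenta. A map of update constraints in inductive inference. *Theoretical Computer Science* 650, 2016.
- [KS95] E. Kinber, F. Stephan. Language learning from texts: mindchanges, limited memory and monotonicity. *Information and Computation* 123, 1995.
- [KSS17] T. Kötzing, M. Schirneck, K. Seidel. Normal forms in semantic language identification. *ALT*, 2017.
- [LZ94] S. Lange, T. Zeugmann. Characterization of language learning from informant under various monotonicity constraints. *Journal of Experimental & Theoretical Artificial Intelligence* 6, 1994.
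- [LZK96] S. Lange, T. Zeugmann, S. Kapur. Monotonic and dual monotonic language learning. *Theoretical Computer Science* 155, 1996.
- [Moh22] N. Mohrin. *Behaviorally Correct Learning from Informants.* Bachelor's thesis, Universität Potsdam, 2022. arXiv:2503.17572.
- [OSW82] D. Osherson, M. Stob, S. Weinstein. Learning strategies. *Information and Control* 53, 1982.
- [Soa87] R. I. Soare. *Recursively Enumerable Sets and Degrees.* Springer, 1987.
- [Wie91] R. Wiehagen. A thesis in inductive inference. *Nonmonotonic and Inductive Logic*, Springer, 1991.
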